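# The Exact Cost of Distribution-induced Noise in Unsupervised Feature Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-round algorithms for subset selection, such as DPOSS and DPONSS, let each of $m$ machines send a few items and then choose $k$ items from the union. In unsupervised feature selection the objective depends on all $n$ columns of the data matrix, so a machine that sees only its own columns evaluates it with noise. We determine what this noise costs. We compare the expected squared reconstruction error with that of the best $k$ columns, for fixed $k,m\ge2$, unrestricted running time, and exact evaluation in the second round. For worst-case partitions, the optimal ratio under the noise is exactly $k+1$: it is attained with $k$ columns per machine, and any smaller ratio needs $\Omega(n)$ columns. If every machine is given the exact objective, the optimal ratio is exactly $k+1-\lceil k/m\rceil$: it is attained with $k+\lceil k/m\rceil$ columns per machine, and any smaller ratio needs $\Omega(n)$ bits of communication, however many rounds are used. For random partitions, the two lower bounds decrease by at most $(k+1)^2m^{1-k}$ and $1+\sqrt{(k/2)\ln(km)}$, respectively. We also show that sending the locally optimal subset, to which DPOSS converges, has an unbounded ratio.**

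***Index Terms*—Subset selection, column subset selection, noise, distributed algorithms, composable core-sets, volume sampling, lower bounds.**

## I. Introduction

Many learning tasks begin by replacing a large collection of features with a few representative ones. In unsupervised feature selection, also called column subset selection, the features are the columns of a matrix $V\in\mathbb R^{d\times n}$, and the task is

$$\arg\min_{S\subseteq V}\ \mathrm{err}(S)=\|V-SS^+V\|_F^2\quad s.t.\quad |S|\le k. \tag{1}$$

When the ground set does not fit on one machine, a common remedy is to split it over $m$ machines, select a subset on each, and select again from the union. The DPOSS algorithm [16] follows this scheme. Qian [15] analyzed DPOSS under noise and proposed the noise-aware variant DPONSS. For maximizing a monotone function under multiplicative noise of level $\epsilon$, and under an assumption on how the noise orders solutions, he proved for DPONSS the approximation guarantee

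$$\frac{1-\epsilon}{1+\epsilon}\cdot(1-e^{-\gamma})\cdot\max\left\{\frac{\alpha}{m},\frac{\gamma}{k}\right\}, \tag{2}$$

where $\alpha$ and $\gamma$ are submodularity ratios.

One motivation given in [15] is that distributing the data can itself create noise, and the example offered is Eq. (1): a machine can measure the reconstruction error only on its own columns. We call this *distribution-induced noise*. It need not satisfy the noise bounds assumed in [15]. This leaves two questions. What is the best guarantee that a two-round algorithm can have under this noise? How much of the loss is due to the noise, and how much to the distribution alone?

On one machine, volume sampling finds $k$ columns whose expected error is at most $k+1$ times that of the best rank-$k$ approximation, and this factor is tight [9], [10]. Its tightness says nothing about the approximation ratio for Eq. (1), where the benchmark is the best set of $k$ *columns*. Guarantees against that benchmark were asked for in [5].

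In the distributed setting, Farahat et al. [11] noted that locally good columns can be globally irrelevant, and gave every machine a sketch of $V$. Altschuler et al. [1] analyzed a distributed greedy algorithm with such global access. Their guarantee concerns the captured variance, depends on a condition number, and uses more than $k$ output columns. They also proved a lower bound for that objective on arbitrary partitions, adapting an instance from [13]. Boutsidis et al. [6] gave communication bounds for competing with the best rank-$k$ approximation using $O(k/\epsilon)$ columns. Tournament pivoting [8] sends exactly $k$ columns per machine, but its error bounds grow with $n$.

The best guarantee we know for Eq. (1) follows by combining the column-based sketches of Cohen et al. [7] with volume sampling. It gives the ratio $(1+\epsilon)(k+1)$ with $O(k/\epsilon^2)$ columns per machine. We know of no earlier matching lower bound against the best $k$ columns.

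In this paper, we answer both questions exactly for worst-case partitions. Throughout, $k$ and $m$ are fixed, algorithms may be randomized, running time is unrestricted, and the second round evaluates Eq. (1) exactly. Under distribution-induced noise, the optimal ratio is

$$k+1. \tag{3}$$

No smaller ratio is possible with $o(n)$ columns per machine. The ratio is attained when each machine sends one local volume sample of $k$ columns, because the union of these samples stochastically dominates a global volume sample.

If every machine is given the exact objective, in the form of the matrix $VV^{\mathsf T}$, the optimal ratio becomes

$$k+1-\lceil k/m\rceil. \tag{4}$$

Here the lower bound holds for all communication protocols, with any messages and any number of rounds. On integer matrices with $k+1$ rows and polynomially bounded entries, the ratio in Eq. (4) needs only $O(\log n)$ bits, whereas every smaller ratio needs $\Omega(n)$ bits.

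Thus the noise adds exactly $\lceil k/m\rceil$ to the optimal ratio. Both lower bounds extend to random partitions, which are used in the experiments of [15], with the additive losses stated in Theorems 2 and 3.

Section II gives the models and two known tools. Section III proves the lower bounds, and Section IV presents the matching algorithm. Section V concludes.

## II. Preliminaries

### A. Unsupervised Feature Selection

Let $[n]=\{1,\ldots,n\}$, and let $e_j$ be the $j$-th unit vector. We identify a matrix with the indexed set of its columns, so equal columns with different indices are different items.

**Definition 1** (Unsupervised Feature Selection). *Given $V\in\mathbb R^{d\times n}$ and $k\in[n]$, find a set $S$ of at most $k$ columns minimizing $\mathrm{err}(S)$, the sum of the squared distances from the columns of $V$ to $\mathrm{span}(S)$. The minimum is denoted by* OPT.

Adding columns to $S$ never increases $\mathrm{err}(S)$. The matrix $G=VV^{\mathsf T}$ specifies the objective, since $\mathrm{err}(S)=\mathrm{tr}(G)-\mathrm{tr}(SS^+G)$.

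### B. Distributed Algorithms and Noise

The columns are partitioned into $V_1,\ldots,V_m$, and machine $i$ holds $V_i$.

**Definition 2** (Two-round Algorithm). *In the first round, each machine sends at most $c$ of its columns. In the second round, at most $k$ of the sent columns are selected, with knowledge of $G$.*

1) *Under* distribution-induced noise, *the only data available to machine $i$ in the first round is $V_i$.*
2) *In the* noise-free *setting, machine $i$ also knows $G$.*

The sent sets are composable core-sets in the sense of [13]. DPOSS and DPONSS have this form with $c=k$. Exact evaluation in the second round only strengthens our lower bounds. It can be implemented by having machine $i$ send the $d\times d$ matrix $V_iV_i^{\mathsf T}$.

**Definition 3** (Protocol). *The machines write arbitrary messages on a shared blackboard, for any number of rounds, and finally announce the indices of at most $k$ columns. The cost is the worst-case number of bits written.*

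In both models, the machines may share random bits and may know $n,k,m$ and the partition of the indices. An algorithm has *ratio $\rho$ on arbitrary partitions* if its output satisfies $\mathbb E[\mathrm{err}(S)]\le\rho\cdot\mathrm{OPT}$ for every matrix and every partition. For *random partitions*, each column goes to an independent, uniformly random machine, and the expectation includes this choice.

Asymptotic notation below refers to $n\to\infty$, with constants that may depend on $k$, $m$ and $\rho$.

### C. Volume Sampling

For a matrix $B$ and an integer $r\ge0$, let $\mathrm{tail}_r(B)$ be the squared Frobenius distance from $B$ to the matrices of rank at most $r$. Note that $\mathrm{tail}_k(V)\le\mathrm{OPT}$.

**Definition 4** (Volume Sampling [10]). *The distribution $\mu(B,r)$ chooses a set $S$ of $\min\{r,\mathrm{rank}(B)\}$ columns of $B$ with probability proportional to $\det(S^{\mathsf T}S)$.*

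**Lemma 1** ([10]). *If $S\sim\mu(B,r)$, then $\mathbb E\|B-SS^+B\|_F^2\le(r+1)\cdot\mathrm{tail}_r(B)$.*

Volume sampling is strongly Rayleigh and hence negatively associated. This follows from the work of Borcea et al. [4], which builds on Feder and Mihail [12], and is stated explicitly in [2, Section 2.2]. We need the following special case. A set function is *increasing* if adding an item never decreases it.

**Lemma 2** ([4]). *Let $S\sim\mu(B,r)$, let $w$ be a column with $0<\Pr(w\in S)<1$, and let $\phi$ be an increasing function of $S\setminus\{w\}$. Then $\mathbb E[\phi\mid w\in S]\le\mathbb E[\phi\mid w\notin S]$.*

## III. Theoretical Limits of Distributed Algorithms

### A. Local Optimization

The guarantee in Eq. (2) would apply to the captured variance $f(S)=\|V\|_F^2-\mathrm{err}(S)$. We first observe that no guarantee of that form survives distribution-induced noise. That such examples exist is mentioned in a footnote of [1].

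**Remark 1.** Let $k=1$ and $m=2$. Then $\gamma=1$, and Eq. (2) without noise equals $1-1/e$. Take orthonormal vectors $u_1,\ldots,u_N,u'_1,\ldots,u'_{L^4}$ and a uniformly random $s\in[N]$. Put
$$V_1=\{u_s+Lu'_j\mid j\in[L^4]\},\qquad V_2=\{u_1,\ldots,u_N\}.$$
Then $f(\{u_s\})=L^4+1$, whereas every other column has value at most $2L^2+1$. Machine 2 sends $u_s$ with probability at most $c/N$. Hence the expected fraction of the optimum tends to $0$ as $L$ and $N/c$ grow.

From now on we study the error itself. As its number of iterations grows, each machine in DPOSS returns the best subset of its own columns with probability tending to one. Theorem 1 shows that this is the wrong subset to send.

**Theorem 1.** *Let $k=m=2$, and suppose that each machine sends the pair of its columns with the smallest error, measured either on $V_i$ or on $V$. Then the ratio on arbitrary partitions is unbounded.*

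*Proof.* Let $0<\delta<1$, and let $u_i,u_i',u_i''$, for $i\in\{1,2\}$, be six orthonormal vectors. Machine $i$ holds the four long columns $u_i\pm2\delta u_i'\pm\delta u_i''$ and the two short columns $\delta(u_i\pm u_i')$. The two machines use orthogonal subspaces. So on subsets of $V_i$, the local and global errors differ by a constant.

In the basis $u_i,u_i',u_i''$, we have $V_iV_i^{\mathsf T}=\mathrm{diag}(4+2\delta^2,18\delta^2,4\delta^2)$. The unique best plane for $V_i$ is therefore $\mathrm{span}\{u_i,u_i'\}$. The short columns span this plane and no long column lies in it, so the short columns are sent.

The four sent columns are mutually orthogonal, and each of their unit directions $y$ satisfies $y^{\mathsf T}Gy\ge2$. Thus any two of them have error at least $4$. In contrast, one long column from each machine gives error at most $2(4+16+20+2+2)\delta^2=88\delta^2$. The ratio is at least $1/(22\delta^2)$. □

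### B. Lower Bound under Distribution-induced Noise

Both general lower bounds use Lemma 3, which turns column selection into interpolation. Each column represents an affine function on $\mathbb R^k$, and selecting the column forces that function to vanish.

**Lemma 3.** *Let $n\ge2$, let $\psi_a(\beta)=\psi_a(0)+\langle x_a,\beta\rangle$, for $a\in[n]$, be affine functions on $\mathbb R^k$, and put $Q(\beta)=\sum_a\psi_a(\beta)^2$. Suppose that $\sigma>0$ satisfies $\sum_a\langle x_a,u\rangle^2\ge\sigma^2\|u\|^2$ for all $u$. Let $V$ have the columns $v_a=(\tau\psi_a(0),x_a)\in\mathbb R^{k+1}$, where*

$$0<\tau\le\frac{\sigma}{\sqrt n\,\big(k+1+\sqrt{Q(0)}\big)}. \tag{5}$$

*Call $\beta$ a* zero *of $S$ if $\psi_a(\beta)=0$ for all $v_a\in S$.*

1) *If $S$ has $k$ columns whose vectors $x_a$ are linearly independent, and $\beta$ is its zero, then $\mathrm{err}(S)\le\tau^2Q(\beta)$.*
2) *If $|S|\le k$, $0<h\le k+1$, and $S$ has no zero with $Q(\beta)<h^2$, then $\mathrm{err}(S)\ge(1-1/n)\tau^2h^2$.*

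*Proof.* In the first case, $\mathrm{span}(S)$ is the hyperplane orthogonal to $(1,\tau\beta)$. Since $\langle v_a,(1,\tau\beta)\rangle=\tau\psi_a(\beta)$, we get $\mathrm{err}(S)=\tau^2Q(\beta)/(1+\tau^2\|\beta\|^2)$.

In the second case, we may assume $\mathrm{err}(S)\le\tau^2(k+1)^2$. Take a unit vector $(u_0,u)$ orthogonal to $S$. Then

$$\sum\nolimits_a\big(\tau u_0\psi_a(0)+\langle x_a,u\rangle\big)^2\le\mathrm{err}(S). \tag{6}$$

The triangle inequality gives $\sigma\|u\|\le\tau(k+1+\sqrt{Q(0)})$, so $u_0^2\ge1-1/n$ by Eq. (5). The point $\beta=u/(\tau u_0)$ is a zero of $S$. The left-hand side of Eq. (6) equals $\tau^2u_0^2Q(\beta)$, which is at least $(1-1/n)\tau^2h^2$. □

Our instances have two kinds of columns. The *anchors* are $h$ functions whose sum is the constant $h$. They contribute $h$ to $Q$ when all equal $1$, but $h^2$ when all but one vanish. This is the mechanism behind the tightness example for volume sampling [10]. The *light* columns contribute almost nothing at the optimum, but $k$ of them force all anchors to equal $1$. Our task is to hide these $k$ columns.

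Each construction produces an arithmetic progression of values of $n$. The other values are reached by appending zero columns.

**Theorem 2.** *Fix $k\ge1$ and $m\ge2$. Under distribution-induced noise, a two-round algorithm with ratio $\rho$ needs $c=\Omega(n)$, even for $d=k+1$, in each of the following cases:*

1) *the partition is arbitrary and $\rho<k+1$;*
2) *the partition is random and $\rho<(k+1)\big(1-(k+1)m^{1-k}\big)$.*

*Proof.* Choose $s\in[N]^k$ uniformly at random. The $k+1$ anchors are
$$\psi_j(\beta)=1+\beta_j-s_j\quad(j\in[k]),\qquad \psi_0(\beta)=1-\sum\nolimits_{j}(\beta_j-s_j).$$
For $j\in[k]$, let $w_j=(1,2,\ldots,k)+ke_j$. Each $w_j$ has distinct positive entries and $\|w_j\|_1\le2k^2$. These vectors are linearly independent, since their matrix is $kI$ plus a rank-one matrix with positive trace. The light columns are
$$n^{-2}\big(\langle w_j,\beta\rangle-z\big),\qquad j\in[k],\ z\in[2k^2N],$$
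where $n=k+1+2k^3N$. Apply Lemma 3 with $\sigma=1$ and one value of $\tau$ that satisfies Eq. (5) for every $s$. The light columns then do not depend on $s$.

The $k$ light columns with $z=\langle w_j,s\rangle$ have the zero $s$. At $s$, each anchor equals $1$ and each light function has absolute value at most $1/n$. Thus

$$\mathrm{OPT}\le\tau^2(k+1+1/n). \tag{7}$$

Let $H=2k^2(k+2)$, and call the light column $(j,z)$ *useful* if $|z-\langle w_j,s\rangle|\le H$. If $Q(\beta)<(k+1)^2$, then $\|\beta-s\|_\infty<k+2$, so every light function that vanishes at $\beta$ is useful. A feasible set without light columns is contained in a set of $k$ anchors, at whose zero the remaining anchor equals $k+1$. By Lemma 3, if no useful column is sent, then every possible output satisfies

$$\mathrm{err}(S)\ge(1-1/n)\tau^2(k+1)^2. \tag{8}$$

Call a partition *blind* if every machine that holds a light column misses at least two anchors. Fix a blind partition and the random bits of the algorithm. Consider a machine that misses the anchors $\psi_a$ and $\psi_b$, where $a<b$. Put $\delta=e_b$ if $a=0$, and $\delta=e_a-e_b$ otherwise.

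Moving $s$ along $\delta$ changes only these two anchors. The machine therefore sends the same columns for all $s$ on a line parallel to $\delta$. At most $2N^{k-1}$ such lines meet $[N]^k$. Each $\langle w_j,\delta\rangle$ is a nonzero integer, so a given light column is useful for at most $2H+1$ points of a line. Summing over the machines, a useful column is sent with probability at most $2mc(2H+1)/N$.

Let $p$ be the probability that the partition is blind. Averaging over $s$ and using Eqs. (7) and (8), we obtain
$$\rho\ge\left(p-\frac{2mc(2H+1)}{N}\right)\cdot\frac{(1-1/n)(k+1)^2}{k+1+1/n}.$$
Hence $c=\Omega(n)$ whenever $p(k+1)$ exceeds $\rho$ by a constant.

For the first case, put the anchors on machine 1 and the light columns on the other machines, which gives $p=1$. For the second case, a partition is blind unless some $k$ anchors lie on one machine, which gives $p\ge1-(k+1)m^{1-k}$. □

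### C. Lower Bound without Noise

The instance above is easy once the machines know $G$, because $G$ reveals $s$. We now hide the optimum in a different way. The $k$ optimal columns carry the values of one polynomial of degree below $t$. As in Shamir's secret sharing [17], a machine holding at most $t$ of them cannot recognize them. The geometry ensures that selecting more than $t$ light columns is harmful unless their values are related. The communication analysis uses the direct-sum method for information cost of Bar-Yossef et al. [3].

**Theorem 3.** *Fix $k,m\ge2$. There is a constant $A$ such that, on integer matrices with $k+1$ rows and entries of absolute value at most $n^A$, a protocol with ratio $\rho$ costs $\Omega(n)$ bits in each of the following cases:*

1) *the partition is arbitrary and $\rho<k+1-\lceil k/m\rceil$;*
2) *the partition is random and $\rho<k-k/m-\sqrt{(k/2)\ln(km)}$.*

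*In both cases, a noise-free two-round algorithm with ratio $\rho$ needs $c=\Omega(n/\log n)$.*

*Proof.* Fix an integer $1\le t<k$, to be chosen at the end. Put
$$h=k+1-t,\qquad n=kN+h,\qquad K=k^t,\qquad M=n^{k+1}.$$
Let $w_j=(1,j,\ldots,j^{t-1})$ for $j\in[k]$. Any $t$ of these vectors are linearly independent. For each sequence $(j_0,\ldots,j_t)\in[k]^{t+1}$, fix a nonzero integer vector $\nu$ with $\sum_{a=0}^t\nu_aw_{j_a}=0$. Let $L$ be the largest $\|\nu\|_1$ among these vectors, and let $\eta=1/((k+2)L)$.

*The instance.* The variables are $\beta=(b,y_{t+1},\ldots,y_k)$ with $b\in\mathbb R^t$, and we set $y_j=0$ for $j\le t$. The $h$ anchors are $1+y_j$, for $t<j\le k$, and $1-\sum_jy_j$. The light columns form $N$ groups of size $k$:
$$\frac{1}{nKM}\big(\langle w_j,b\rangle+\eta y_j-z_{j,g}\big),\qquad j\in[k],\ g\in[N],$$
with *labels* $z_{j,g}\in[KM]$.

The linear parts of one group form a basis of $\mathbb R^k$ and do not depend on the labels. We can thus take $\sigma=\Omega(1/(nM))$ in Lemma 3. Since $Q(0)\le n$, one value of $\tau$, the reciprocal of a polynomially bounded integer, satisfies Eq. (5) for all labels. Multiplying $V$ by a common denominator gives polynomially bounded integer entries and changes no ratio. We analyze the unscaled matrix.

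We use two distributions on the labels.

- Under $P_0$, all labels are independent and uniform on $[KM]$.
- Under $P_1$, we draw the labels from $P_0$, choose $g^*\in[N]$ and $b^*\in[M]^t$ uniformly, and reset $z_{j,g^*}=\langle w_j,b^*\rangle\in[KM]$ for all $j\in[k]$.

Under $P_1$, group $g^*$ has the zero $(b^*,0)$. There each anchor equals $1$ and each light function has absolute value at most $1/n$. Hence

$$\mathrm{OPT}\le\tau^2(h+1/n). \tag{9}$$

*Good solutions contain a witness.* A *witness* is a sequence of $t+1$ distinct light columns $(j_a,g_a)$ with $\sum_a\nu_az_{j_a,g_a}=0$, where $\nu$ is the vector fixed for $(j_0,\ldots,j_t)$. We claim that every feasible $S$ without a witness satisfies

$$\mathrm{err}(S)\ge(1-1/n)\tau^2h^2. \tag{10}$$

Suppose first that $S$ has at most $t$ light columns. We may add anchors until it has at least $h-1=k-t$ of them, as this keeps it feasible and does not increase its error. The anchors sum to $h$, so every zero then has $Q\ge h^2$, and Lemma 3 applies.

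Suppose next that $S$ has $t+1$ light columns $(j_a,g_a)$. If $S$ had a zero with $Q<h^2$, then $|y_j|<k+2$ for all $j$ at that zero, and
$$\Big|\sum\nolimits_a\nu_az_{j_a,g_a}\Big|=\eta\,\Big|\sum\nolimits_a\nu_ay_{j_a}\Big|<1.$$
The left-hand side is an integer, so these columns would form a witness. Thus Lemma 3 applies again, and Eq. (10) holds.

*Witnesses are hard to find.* Consider a protocol of cost $C$. Extend it by writing on the blackboard the output and the labels of the selected light columns. The new cost is $C'=C+O(\log n)$. The transcript $\Pi$ now determines whether the output has no witness, an event that we denote by $\mathcal F$.

Under $P_0$, a fixed sequence is a witness with probability at most $1/(KM)$. So a witness exists with probability at most $n^{t+1}/M\le1/n$. Fix the partition and the random bits of the protocol. For every such choice, $P_0(\mathcal F)\ge1-1/n$.

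Let $X_{i,g}$ be the vector of labels of group $g$ held by machine $i$. For a transcript $\pi$ with $P_0(\pi)>0$, define
$$q^\pi_{i,g}(x)=\frac{P_0(X_{i,g}=x\mid\Pi=\pi)}{P_0(X_{i,g}=x)}.$$
The inputs that lead to $\pi$ form a product set over the machines. Hence, under $P_0$, the inputs of the machines remain independent given $\pi$, and Bayes' rule gives

$$\begin{aligned}P_0(\pi\mid X_{1,g}=x_1,\ldots,X_{m,g}=x_m)&=P_0(\pi)\prod\nolimits_iq^\pi_{i,g}(x_i)\\&\ge P_0(\pi)\Big(1-\sum\nolimits_i\big(1-q^\pi_{i,g}(x_i)\big)_+\Big),\end{aligned} \tag{11}$$

where $(x)_+=\max\{x,0\}$. The mean of $(1-q^\pi_{i,g}(x))_+$ over a uniform $x$ is the total variation distance between the conditional and unconditional laws of $X_{i,g}$. Let $\delta_{i,g}$ be the mean of this distance over $\pi\sim P_0$.

The vectors $X_{i,g}$ are independent under $P_0$. Their mutual informations with $\Pi$ therefore sum to at most the entropy of $\Pi$, which is at most $C'$. By the inequalities of Pinsker, Jensen and Cauchy–Schwarz,

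$$\frac1N\sum_{i,g}\delta_{i,g}\le\frac1N\sum_{i,g}\sqrt{I(X_{i,g};\Pi)/2}\le\sqrt{\frac{mC'}{2N}}. \tag{12}$$

Call a group *spread* if no machine holds more than $t$ of its columns. Condition $P_1$ on $g^*=g$ for a spread group $g$. Any $t$ labels of this group determine $b^*$, so each of their joint outcomes has probability at most $M^{-t}=K^t(KM)^{-t}$. Consequently, the law of each $X_{i,g}$ is pointwise at most $K^t$ times the uniform law.

The other groups are independent of group $g$ and are distributed as under $P_0$. We may therefore average Eq. (11) over the planted labels and sum over the transcripts in $\mathcal F$, which gives
$$P_1(\mathcal F\mid g^*=g)\ge P_0(\mathcal F)-K^t\sum\nolimits_i\delta_{i,g}.$$
Let $p$ be the expected fraction of spread groups. Average over $g^*$, apply Eq. (12), and then average over the partition and the random bits. Together with Eqs. (9) and (10), this yields
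$$\rho\ge\left(p-\frac1n-K^t\sqrt{\frac{mC'}{2N}}\right)\cdot\frac{(1-1/n)h^2}{h+1/n}.$$
Hence $\rho<ph$ implies $C'=\Omega(N)$, and so $C=\Omega(n)$.

*The choice of $t$.* For the first case, take $t=\lceil k/m\rceil$. Give the light column $(j,g)$ to machine $\lceil j/t\rceil$, and the anchors to machine 1. Then $p=1$ and $h=k+1-\lceil k/m\rceil$.

For the second case, put $\Delta=\sqrt{(k/2)\ln(km)}$ and $t=\lfloor k/m+\Delta\rfloor\ge1$. If $t\ge k$, the claim is vacuous. Otherwise, by Hoeffding's inequality, a given machine holds more than $t$ columns of a given group with probability at most $e^{-2\Delta^2/k}=1/(km)$. Thus $p\ge1-1/k$, and $ph\ge h-1\ge k-k/m-\Delta$.

Finally, a noise-free two-round algorithm yields a protocol: each machine writes $V_iV_i^{\mathsf T}$, and then writes its $c$ columns with their indices. On our instances this costs $O((c+1)\log n)$ bits, so $c=\Omega(n/\log n)$. □

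**Remark 2.** Taking $m=k$ and writing the memory state on the blackboard, we also obtain a streaming lower bound. An algorithm that makes $O(1)$ passes over the columns and has a fixed ratio below $k$ needs $\Omega(n)$ bits of memory.

## IV. The Distributed Volume Sampling Algorithm

We now match both lower bounds for arbitrary partitions. Algorithm 1 keeps the two-round structure of DPOSS, but each machine samples its subset instead of optimizing it. In the noise-free setting, each machine also sends the $\lceil k/m\rceil$ columns that would be best if the rest of the solution could consist of arbitrary vectors.

For a subspace $W$, let $B/W$ denote the matrix obtained by projecting each column of $B$ onto $W^\perp$.

---
**Algorithm 1** Distributed Volume Sampling (DVS)

**Input**: a partition $V_1,\ldots,V_m$ of $V$, a budget $k\in[n]$
**Parameter**: $t=0$ under distribution-induced noise, and $t=\lceil k/m\rceil$ in the noise-free setting
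**Output**: a subset of $V$ with at most $k$ columns
**Process**:

1. Each machine $i$ independently draws $C_i\sim\mu(V_i,k)$;
2. Each machine $i$ finds $T_i\subseteq V_i$ with $|T_i|\le t$ that minimizes $\mathrm{tail}_{k-t}(V/\mathrm{span}(T_i))$;
3. Collect $U=\bigcup_{i=1}^m(C_i\cup T_i)$ on one machine;
4. **return** $\arg\min_{S\subseteq U,\,|S|\le k}\mathrm{err}(S)$
---

For $t=0$, line 2 gives $T_i=\emptyset$, so the first round uses only local data. For $t>0$, line 2 needs only $V_i$ and $G$. Indeed, the squared singular values of $V/W$ are the eigenvalues of $PGP$, where $P$ is the projection onto $W^\perp$.

### A. Theoretical Analysis

For random sets, or for their distributions, write $R\preceq R'$ if $\mathbb E[\phi(R)]\le\mathbb E[\phi(R')]$ for every increasing $\phi$. Lemma 4 shows that a volume sample dominates a smaller sample drawn after any directions have been projected out. Lemma 5 applies this to one machine at a time. When $V$ has rank $k$ and $W=\{0\}$, the case $r=k$ of Lemma 5 follows from Lyons' domination theorem for determinantal measures [14]. We need it for arbitrary rank and arbitrary $W$.

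**Lemma 4.** *If $\dim W+r\le k$, then $\mu(B/W,r)\preceq\mu(B,k)$.*

*Proof.* We first show that for every nonzero vector $w$ and every $l\ge1$,

$$\mu(B/\mathrm{span}(w),\,l-1)\preceq\mu(B,l). \tag{13}$$

Suppose that $\mathrm{rank}(B)\ge l$. Append $w$ to $B$ as a new column, and draw $S\sim\mu(B\cup\{w\},l)$. Both $w\in S$ and $w\notin S$ have positive probability. Given $w\notin S$, the law of $S$ is $\mu(B,l)$. The volume of a set containing $w$ is $\|w\|$ times the volume of its other columns projected onto $w^\perp$. So given $w\in S$, the law of $S\setminus\{w\}$ is $\mu(B/\mathrm{span}(w),l-1)$. Lemma 2 now gives Eq. (13).

Suppose that $\mathrm{rank}(B)<l$. If $w\in\mathrm{span}(B)$, then replacing $l$ by $\mathrm{rank}(B)$ changes neither side of Eq. (13), and the previous case applies. If $w\notin\mathrm{span}(B)$, then the projection is injective on $\mathrm{span}(B)$. It scales the volumes of all bases of $B$ by the same positive factor, so the two sides are equal.

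To finish, enlarge the ambient space and add new orthogonal directions to $W$ until $\dim W=k-r$. This does not change $B/W$. Then apply Eq. (13) once for each vector of an orthonormal basis of $W$. □

**Lemma 5.** *Let $\dim W+r\le k$ and $R\sim\mu(V/W,r)$. If the sets $C_i\sim\mu(V_i,k)$ are independent, then $R\preceq C_1\cup\cdots\cup C_m$.*

*Proof.* Take $R$ independent of the sets $C_i$, and write $R_i=R\cap V_i$. Note that $|R|$ is a constant, at most $r$.

Condition on $R\setminus V_i=T$, and put $W'=W+\mathrm{span}(T)$. For $S\subseteq V_i$, the volume of $(T\cup S)/W$ is the volume of $T/W$ times that of $S/W'$. The conditional law of $R_i$ is therefore $\mu(V_i/W',|R|-|T|)$. Since $\dim W'+|R|-|T|\le k$, Lemma 4 shows that this law is dominated by that of $C_i$.

Define
$$Z_i=C_1\cup\cdots\cup C_i\cup R_{i+1}\cup\cdots\cup R_m,\qquad 0\le i\le m.$$
Given $R\setminus V_i$ and $C_1,\ldots,C_{i-1}$, the sets $Z_{i-1}$ and $Z_i$ are the same fixed set joined with $R_i$ and $C_i$, respectively. Thus $Z_{i-1}\preceq Z_i$. The lemma follows because $Z_0=R$ and $Z_m=\bigcup_iC_i$. □

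**Theorem 4.** *For every matrix and every partition, DVS under distribution-induced noise sends at most $k$ columns per machine, and its output satisfies*
$$\mathbb E[\mathrm{err}(S)]\le(k+1)\cdot\mathrm{tail}_k(V)\le(k+1)\cdot\mathrm{OPT}.$$

*Proof.* The function $\phi(Z)=-\min\{\mathrm{err}(S')\mid S'\subseteq Z,\ |S'|\le k\}$ is increasing. Let $R\sim\mu(V,k)$. Lemma 5 with $W=\{0\}$ gives
$$\mathbb E[\mathrm{err}(S)]=-\mathbb E[\phi(U)]\le-\mathbb E[\phi(R)]=\mathbb E[\mathrm{err}(R)].$$
Lemma 1 completes the proof. □

**Theorem 5.** *For every matrix and every partition, DVS in the noise-free setting sends at most $k+\lceil k/m\rceil$ columns per machine, and its output satisfies*
$$\mathbb E[\mathrm{err}(S)]\le\big(k+1-\lceil k/m\rceil\big)\cdot\mathrm{OPT}.$$

*Proof.* Let $t=\lceil k/m\rceil$, and let $O$ be an optimal solution with exactly $k$ columns. Some machine $i$ holds a set $T\subseteq O$ of size $t$. The other $k-t$ columns of $O$ give an approximation of $V/\mathrm{span}(T)$ with rank at most $k-t$ and error OPT. By line 2 of Algorithm 1, the subspace $W=\mathrm{span}(T_i)$ therefore satisfies $\mathrm{tail}_{k-t}(V/W)\le\mathrm{OPT}$.

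Let $R\sim\mu(V/W,k-t)$. The error of $T_i\cup R$ on $V$ equals the error of $R$ on $V/W$. Hence Lemma 1 gives
$$\mathbb E[\mathrm{err}(T_i\cup R)]\le(k-t+1)\cdot\mathrm{OPT}.$$
The function $\phi(Z)=-\min\{\mathrm{err}(T_i\cup S')\mid S'\subseteq Z,\ |S'|\le k-t\}$ is increasing, and $T_i\subseteq U$. By Lemma 5,
$$\mathbb E[\mathrm{err}(S)]\le-\mathbb E[\phi(C_1\cup\cdots\cup C_m)]\le-\mathbb E[\phi(R)]=\mathbb E[\mathrm{err}(T_i\cup R)],$$
which proves the theorem. □

Comparing Theorems 4 and 5 with Theorems 2 and 3 gives the following.

**Remark 3.** *For fixed $k,m\ge2$ and arbitrary partitions,*

1) *among two-round algorithms with $c=o(n/\log n)$, the optimal ratio is $k+1$ under distribution-induced noise and $k+1-\lceil k/m\rceil$ without it;*
2) *once $G$ has been shared, further rounds with $o(n)$ bits in total cannot improve the ratio;*
3) *the number $k$ of columns in Theorem 4 is the smallest that allows any finite ratio.*

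For the last item, put $k$ linearly independent columns on one machine and let all other columns be zero. Then $\mathrm{OPT}=0$, and this value is reached only if all $k$ columns are sent.

By the first item, the noise nearly doubles the optimal ratio on two machines when $k$ is large. On $k$ or more machines it adds exactly one, so almost all of the worst-case loss comes from the distribution itself.

## V. Conclusion

We have determined how far guarantees for the two-round scheme of DPOSS and DPONSS can go on the reconstruction error in unsupervised feature selection. For worst-case partitions and exact evaluation in the second round, the optimal ratio is $k+1$ under distribution-induced noise and $k+1-\lceil k/m\rceil$ without it. Random partitions lower these values by at most the terms in Theorems 2 and 3.

These results concern information rather than running time. Line 1 of DVS takes polynomial time [9], but line 2 enumerates $O(n^t)$ subsets and line 4 enumerates at most $(2mk+1)^k$. The hard instances are also ill-conditioned, with columns of very different lengths. We leave open whether the ratio $k+1$ can be reached with $k$ columns per machine either deterministically or in time polynomial in $k$, and what the optimal ratios are for well-conditioned data.
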